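# Koopman Kernel Regression without Rademacher Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman Kernel Regression (KKR) learns linear time-invariant predictors of a nonlinear system from sample trajectories. Its main guarantee, due to Bevanda et al., bounds the generalization gap for $N$ trajectories of length $H$ by $\mathcal O(H/\sqrt N)$. The established route to such a bound needs bounded differences, symmetrization and a vector contraction inequality. Following the PAC-Bayesian method, we replace all three by one change of variables in a finite-dimensional Gaussian integral. The proof invokes no concentration or comparison theorem. It retains the dependence on the residual of the fitted model and gives a smaller leading term. We also give a short derivation of the universality and Koopman-invariance of the underlying function space.

## 1 Introduction

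Forecasting a nonlinear system becomes inexpensive once its output is written as a sum of exponentials,

$$y(t)\approx\sum_{j=1}^D e^{\lambda_jt}\phi_j(x(0)).$$

Bevanda, Beier, Lederer, Sosnowski, Hüllermeier and Hirche [1] construct a reproducing kernel Hilbert space (RKHS) whose elements all have this time dependence, and fit such *linear time-invariant (LTI) predictors* by ridge regression. Their main learning guarantee [1, Theorem 3] bounds the difference between test and training error over a whole trajectory.

We give an elementary proof of that theorem. The idea is to add Gaussian noise to the model. On average this raises the squared loss by an amount that does not depend on the model, and after a small correction it does not depend on the input either. It therefore cancels from the generalization gap. A single Gaussian integral then bounds the test error of every model, and the optimality of the ridge solution gives the reverse inequality.

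Section 2 states the target and discusses earlier arguments. Section 3 builds the Koopman RKHS, and Section 4 gives the guarantee. Complete proofs are in Appendix A and use no result of [1].

**Notation.** Function spaces are complex, and $^*$ is the adjoint. The Euclidean norm is $\|\cdot\|$ and the RKHS norm is $\|\cdot\|_{\mathcal H}$. For a function $X$ of one data pair, $PX$ is its mean and $P_NX$ its sample average. Expectation over the sample is $\mathbb E$.

## 2 Problem Statement and Related Work

### 2.1 Problem Statement

Let $\dot x=f(x)$ have a continuous forward flow $F^t$ on a compact set $\mathbb X\subset\mathbb R^d$, with output $q\in C(\mathbb X)$. Fix $H\ge1$ and the grid $\mathbb H=\{0,\Delta t,\dots,H\Delta t\}$. An initial condition in a compact set $\mathbb X_0\subseteq\mathbb X$ determines a state trajectory $\boldsymbol x$ and an output trajectory $\boldsymbol y=q\circ\boldsymbol x\in\mathbb C^{H+1}$.

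**Assumption 1.** The pairs $(\boldsymbol x^{(i)},\boldsymbol y^{(i)})$, $i=1,\dots,N$, come from i.i.d. initial conditions.

A model $G$ has loss, true risk and empirical risk

$$\ell_G=\|\boldsymbol y-G(\boldsymbol x)\|^2,\qquad \mathcal R(G)=P\ell_G,\qquad \hat{\mathcal R}_N(G)=P_N\ell_G .$$

The target [1, Theorem 3] is that the KKR estimator $\hat M$ satisfies, with probability at least $1-\delta$,

$$|\mathcal R(\hat M)-\hat{\mathcal R}_N(\hat M)|\le4RB\sqrt{\frac{\kappa H^2}{N}}+\sqrt{\frac{8\log(2/\delta)}{N}}.\tag{1}$$

Here $B$ bounds the RKHS norm of the true map and $\kappa$ bounds the base kernel. As in the proof in [1], $R$ bounds the residual $\|\boldsymbol y-\hat M(\boldsymbol x)\|$ on the domain. That proof also uses two normalizations which its theorem leaves implicit.

**(LN)** *Loss normalization:* $R\le1$. The result it invokes [1, Theorem 4] is for losses in $[0,1]$.

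**(KN)** *Kernel normalization:* the eigenvalues lie in the unit disk, and the scalar factors of the modes have a weighted sum of at most $\kappa$. This enters its trace estimate and is written out in (3) below.

Without either one, (1) is false (Appendix B). We prove a bound that assumes neither and implies (1) when both hold.

### 2.2 Related Work

**Rademacher complexities.** The proof in [1] combines the risk bound of Bartlett and Mendelson [2] with a complexity estimate for an RKHS ball. In that estimate [1, Lemma 3], Hölder's inequality is applied term by term. This discards the random signs, and with them the decay in $N$. A complete argument follows from Maurer's treatment of operator-valued kernels [3, Section 4.3], and it is the simplest earlier route we know to a bound of the form (1). It uses bounded differences, symmetrization, a Khintchine-type inequality, the inductive proof of vector contraction, and the complexity of the ball. We need none of these.

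**Covariance operators.** For noise-free data the gap is a quadratic form in the estimation error. It is thus at most $B^2\|C-\hat C\|$, where $C$ and $\hat C$ are the true and empirical covariance operators, and Hilbert-space concentration applies as in [4]. This argument is short but proves less, since it replaces $R$ by the worst residual over a whole RKHS ball. In the first family of Appendix B, the resulting bound needs $N\gg n^2$ samples where (1) needs $N\gg n$.

**Gaussian perturbations.** Our method goes back to Langford and Shawe-Taylor [5] and Audibert and Catoni [6]. The closest argument is Oliveira's lower-tail bound for random quadratic forms [7, Section 3], from which we take the pairing of inequality (7) with a Gaussian change of measure. Catoni [8] subtracts the bias caused by the perturbation. Giulini [9] obtains dimension-free bounds and passes to Hilbert spaces through nested subspaces, as we do. For general smooth losses, Lemire Paquin, Chaib-Draa and Giguère [10] control the bias by a Rademacher complexity.

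Our contribution is to show that these ideas give the full two-sided bound (1), constants included, with no truncation and no separate estimate of the bias.

## 3 Koopman Kernel Regression

### 3.1 The Koopman RKHS

In this subsection, $(\mathbb T,\nu)$ is either $[0,T]$ with Lebesgue measure or $\mathbb H$ with the uniform probability measure. The output space $\mathbb Y$ is $L^2[0,T]$ or $\mathbb C^{H+1}$, respectively. Let $k$ be a continuous kernel on $\mathbb X$ that is *universal*, meaning that its RKHS $\mathcal H^k$ is dense in $C(\mathbb X)$. Put $\kappa=\sup_xk(x,x)$ and $p_\lambda(t)=e^{\lambda t}$. The invariance transform and eigenfunction kernel of [1] are

$$(\mathcal I_\lambda g)(\boldsymbol x)=p_\lambda\int e^{-\lambda t}g(\boldsymbol x(t))\,d\nu(t),\qquad K^\lambda(\boldsymbol x,\boldsymbol x')=k^\lambda(\boldsymbol x,\boldsymbol x')\,p_\lambda p_\lambda^*,$$

where

$$k^\lambda(\boldsymbol x,\boldsymbol x')=\iint e^{-\lambda t}\,k(\boldsymbol x(t),\boldsymbol x'(t'))\,e^{-\bar\lambda t'}\,d\nu(t)\,d\nu(t').$$

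Call $\mathbb X_0$ *non-recurrent* if $(t,x_0)\mapsto F^t(x_0)$ is injective on $\mathbb T\times\mathbb X_0$.

**Theorem 1 (Koopman RKHS; [1, Theorem 1, Proposition 1, Corollary 1]).**

*(i) $K^\lambda$ is a reproducing kernel with RKHS $\mathcal H^\lambda=\mathcal I_\lambda\mathcal H^k$. For weights $c_j>0$, the kernel $\sum_{j\le D}c_jK^{\lambda_j}$ has RKHS $\sum_{j\le D}\mathcal H^{\lambda_j}$.*

*(ii) If $\phi\in C(\mathbb X)$ satisfies $\phi(\boldsymbol x(t))=e^{\lambda t}\phi(\boldsymbol x(0))$ along trajectories, then $\boldsymbol x\mapsto\phi\circ\boldsymbol x$ is a uniform limit of elements of $\mathcal H^\lambda$.*

*(iii) Every $G\in\mathcal H^\lambda$, including every combination of kernel sections, is Koopman-invariant: $G(\boldsymbol x)(t)=e^{\lambda t}G(\boldsymbol x)(0)$.*

*(iv) If $\mathbb X_0$ is non-recurrent and the $p_{\lambda_j}$ have dense span in $\mathbb Y$, then every output map $\boldsymbol x\mapsto q\circ\boldsymbol x$ is a uniform limit of finite sums from the spaces $\mathcal H^{\lambda_j}$. On the grid, any $H+1$ distinct eigenvalues $\mu_j=e^{\lambda_j\Delta t}$ suffice.*

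Our proof of (i)–(iii) condenses the averaging argument of [1]. Part (iv) uses Korda and Mezić's construction of eigenfunctions from their values on $\mathbb X_0$ [11], but not their density theorem. The generalization bound needs only (i).

### 3.2 Regression Problem

From now on time is discrete. Let $K=\sum_{j\le D}c_jK^{\lambda_j}$ have RKHS $\mathcal H$. The weights $c_j>0$ are arbitrary, and the base kernel may vary with $j$. Since $K$ is continuous on a compact set, $\mathcal H$ is separable. For any orthonormal basis $(\psi_j)$, Parseval's identity gives

$$\sum_j\|\psi_j(\boldsymbol x)\|^2=\operatorname{tr}K(\boldsymbol x,\boldsymbol x)\le\tau:=\sup_{\boldsymbol x'}\operatorname{tr}K(\boldsymbol x',\boldsymbol x').\tag{2}$$

In particular, $\|G(\boldsymbol x)\|\le\sqrt\tau\,\|G\|_{\mathcal H}$. The normalization (KN) reads

$$|\mu_j|\le1\quad\text{for all }j,\qquad\sum_jc_jk^{\lambda_j}(\boldsymbol x,\boldsymbol x)\le\kappa.\tag{3}$$

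By Cauchy–Schwarz, the second condition holds for $c_j=1/(D\|p_{-\lambda_j}\|^2)$, which averages the modes after the rescaling of [1, Appendix C.1]. Under (3) we have $\|p_{\lambda_j}\|^2\le H+1$, and hence $\tau\le\kappa(H+1)$ for every $D$.

**Assumption 2 (Bounded RKHS norm).** The true map $M:\boldsymbol x\mapsto\boldsymbol y$ lies in $\mathcal H$, and $\|M\|_{\mathcal H}\le B$.

For a fixed $\gamma>0$, the KKR estimator is

$$\hat M=\operatorname*{arg\,min}_{G\in\mathcal H}\ \hat{\mathcal R}_N(G)+\frac\gamma N\|G\|_{\mathcal H}^2.\tag{4}$$

This is the operator on trajectories that appears in the generalization gap of [1]. The algorithm there afterwards interpolates it over initial conditions. That interpolant is a different function, for which (1) can fail (Appendix B).

## 4 Learning Guarantees

### 4.1 A Bound for All Models

The following estimate involves neither the dynamics nor the estimator.

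**Lemma 1 (Gaussian shift).** *Suppose the data are i.i.d. with bounded outputs. Fix $M_0\in\mathcal H$, numbers $v,\theta>0$, and $\delta\in(0,1)$. With probability at least $1-\delta/2$, every $G\in\mathcal H$ satisfies*

$$\mathcal R(G)-\hat{\mathcal R}_N(G)\le\frac\theta2P\big[(\ell_G+2v)^2\big]+\frac{\tau\|G-M_0\|_{\mathcal H}^2/v+\log(2/\delta)}{N\theta}.\tag{5}$$

The right side contains the loss of $G$ alone. This is why no residual bound is needed for other models.

### 4.2 Generalization Gap

**Theorem 2 (Generalization gap of KKR).** *Let Assumptions 1 and 2 hold, and let $R>0$ be a constant with $\|\boldsymbol y-\hat M(\boldsymbol x)\|\le R$ on the domain. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\mathcal R(\hat M)-\hat{\mathcal R}_N(\hat M)|\le\varepsilon:=\sqrt{\frac{4R^2B^2\tau+8R^4\log(2/\delta)}{N}}.\tag{6}$$

*Under (LN) and (KN),*

$$\varepsilon\le2RB\sqrt{\frac{\kappa(H+1)}N}+\sqrt{\frac{8\log(2/\delta)}N},$$

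*so (1) holds for all $N,H,D\ge1$ and all $\gamma>0$.*

More generally, (6) implies (1) whenever $R\le1$ and $\tau\le4\kappa H^2$. Neither non-recurrence nor universality is used.

**Remark 1.** One may impose the norm bound on the model instead, so that $\|\hat M\|_{\mathcal H}\le B$. The same proof with $M_0=0$ then gives (6) with $2B$ in place of $B$. This version allows arbitrary bounded outputs, including noisy ones.

## 5 Conclusion

The generalization bound for KKR follows from the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$, the inequalities of Markov and Jensen, and a translation of a Gaussian vector. The Koopman structure enters only through the trace of the kernel. We have not addressed the mode-by-mode consistency statement [1, Theorem 2]. A guarantee for the interpolant over initial conditions would require a further assumption.

# Supplementary Material

Appendix A contains the proofs. Appendix B shows why (1) must be read as in Sections 2.1 and 3.2, and is not needed for the proofs.

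## A Proofs of Theoretical Results

### Proof for Section 3

**Proof 1 (Theorem 1).** (i) Put $A_{\boldsymbol x}g=(\mathcal I_\lambda g)(\boldsymbol x)$. These maps are bounded for the supremum norm, uniformly in $\boldsymbol x$, and so are bounded on $\mathcal H^k$. The reproducing property of $k$ gives

$$A_{\boldsymbol x}^*\beta=(p_\lambda^*\beta)\int e^{-\bar\lambda t}k(\cdot,\boldsymbol x(t))\,d\nu(t),\qquad A_{\boldsymbol x}A_{\boldsymbol x'}^*=K^\lambda(\boldsymbol x,\boldsymbol x').$$

Identify $\mathcal I_\lambda\mathcal H^k$ with the orthogonal complement of the null space of $\mathcal I_\lambda$. The vector $A_{\boldsymbol x}^*\beta$ lies in this complement and represents $G\mapsto\beta^*G(\boldsymbol x)$. This is the reproducing property of $K^\lambda$. For sums, apply the same argument to $(g_j)\mapsto\sum_j\sqrt{c_j}\,\mathcal I_{\lambda_j}g_j$.

(ii) We have $(\mathcal I_\lambda\phi)(\boldsymbol x)=\nu(\mathbb T)\,\phi\circ\boldsymbol x$. Approximate $\phi/\nu(\mathbb T)$ uniformly from $\mathcal H^k$ and apply $\mathcal I_\lambda$.

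(iii) Every value of $\mathcal I_\lambda g$ is a multiple of $p_\lambda$.

(iv) By compactness and non-recurrence, $(t,x_0)\mapsto F^t(x_0)$ is a homeomorphism onto a closed set. For $a\in C(\mathbb X_0)$, the function $\phi(F^t(x_0))=e^{\lambda t}a(x_0)$ is therefore continuous, and it extends to $\mathbb X$ by Tietze's theorem. By (ii), the map $\boldsymbol x\mapsto a(x_0)p_\lambda$ lies in the uniform closure of $\mathcal H^\lambda$.

The orthogonal projection of $\boldsymbol y$ onto $\operatorname{span}\{p_{\lambda_1},\dots,p_{\lambda_D}\}$ is a sum of such maps. These projections converge to $\boldsymbol y$ uniformly, because the outputs form a compact subset of $\mathbb Y$. On the grid, $H+1$ distinct eigenvalues give an invertible Vandermonde matrix. ∎

### Proofs for Section 4

Fix $\theta>0$. For a bounded function $X\ge0$ of one data pair, put

$$\Psi(X)=N\theta\,(P-P_N)X-\tfrac12N\theta^2P[X^2].$$

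Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we have $Pe^{-\theta X}\le\exp\big(-\theta PX+\tfrac12\theta^2P[X^2]\big)$. By independence, for every $X$ chosen before the sample,

$$\mathbb E\,e^{\Psi(X)}\le1.\tag{7}$$

**Proof 2 (Lemma 1).** *Adding noise.* Fix a finite $m\le\dim\mathcal H$. Let $\xi\in\mathbb C^m$ have density $\pi^{-m}e^{-\|\xi\|^2}$, and set

$$W_\xi=\sqrt{v/\tau}\,\sum_{j\le m}\xi_j\psi_j.$$

By (2), the covariance $\Sigma=\Sigma(\boldsymbol x)$ of $w=W_\xi(\boldsymbol x)$ has trace at most $v$. The corrected loss $L_G=\ell_G+v-\operatorname{tr}\Sigma$ is therefore nonnegative for every $G$. With $u=\boldsymbol y-G(\boldsymbol x)$,

$$L_{G+W_\xi}=\ell_G+v-2\operatorname{Re}(u^*w)+\big(\|w\|^2-\operatorname{tr}\Sigma\big).$$

The last two terms are centered. They are uncorrelated, since one is odd in $w$ and the other even. Diagonalizing $\Sigma$ shows that their variances are $2u^*\Sigma u\le2v\ell_G$ and $\operatorname{tr}(\Sigma^2)\le v^2$. Hence

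$$\mathbb E_\xi L_{G+W_\xi}=\ell_G+v,\qquad\mathbb E_\xi L_{G+W_\xi}^2\le(\ell_G+2v)^2.\tag{8}$$

*Shifting.* Define the single random variable

$$Z=\mathbb E_\xi\exp\Psi(L_{M_0+W_\xi}).$$

By (7) and Fubini's theorem, $\mathbb EZ\le1$. Markov's inequality gives $Z\le2/\delta$ with probability at least $1-\delta/2$. For any $a\in\mathbb C^m$ and $G=M_0+W_a$, substitute $\xi\to a+\xi$, then apply Jensen's inequality and (8):

$$\begin{aligned}\log Z&=\log\mathbb E_\xi\exp\Big(\Psi(L_{G+W_\xi})-2\operatorname{Re}(a^*\xi)-\|a\|^2\Big)\\&\ge N\theta\,(P-P_N)\ell_G-\tfrac12N\theta^2P\big[(\ell_G+2v)^2\big]-\|a\|^2.\end{aligned}$$

The constant $v$ has cancelled in $P-P_N$. Since $\|a\|^2=\tau\|G-M_0\|_{\mathcal H}^2/v$, this proves (5) simultaneously on $M_0+\operatorname{span}\{\psi_1,\dots,\psi_m\}$.

The events that (5) holds on these subspaces decrease with $m$, so their intersection has probability at least $1-\delta/2$. On the intersection, (5) extends to all of $\mathcal H$, because both sides are continuous in $G$. ∎

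**Proof 3 (Theorem 2).** Take $\theta=\varepsilon/(4R^4)$. By the definition of $\varepsilon$,

$$2\theta R^4=\frac\varepsilon2,\qquad\frac{\tau B^2/(2R^2)+\log(2/\delta)}{N\theta}=\frac\varepsilon2.\tag{9}$$

*Test error minus training error.* Along $\hat M+s(M-\hat M)$, the empirical risk is $(1-s)^2\hat{\mathcal R}_N(\hat M)$. Stationarity of (4) at $s=0$ gives

$$\gamma\operatorname{Re}\langle\hat M,M-\hat M\rangle_{\mathcal H}=N\hat{\mathcal R}_N(\hat M)\ge0.$$

Consequently,

$$\|\hat M-M/2\|_{\mathcal H}^2=\tfrac14\|M\|_{\mathcal H}^2-\operatorname{Re}\langle\hat M,M-\hat M\rangle_{\mathcal H}\le B^2/4,$$

a familiar property of proximal maps [12]. Apply Lemma 1 with $M_0=M/2$ and $v=R^2/2$. Since $\ell_{\hat M}+2v\le2R^2$, (9) yields $\mathcal R(\hat M)-\hat{\mathcal R}_N(\hat M)\le\varepsilon$ with probability at least $1-\delta/2$.

*Training error minus test error.* Here we use the standard comparison with a population minimizer. Let $\hat J$ be the objective in (4), and let $J$ be the same expression with $\mathcal R$ in place of $\hat{\mathcal R}_N$. Among the models with $\ell_G\le R^2$ on the domain, choose a deterministic $G_\circ$ that minimizes $J$ to within $\varepsilon/4$. The estimator is one of these models and it minimizes $\hat J$, so

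$$\hat{\mathcal R}_N(\hat M)-\mathcal R(\hat M)=\hat J(\hat M)-J(\hat M)\le\hat J(G_\circ)-J(G_\circ)+\frac\varepsilon4=(P-P_N)X+\frac\varepsilon4,$$

where $X=R^2-\ell_{G_\circ}\in[0,R^2]$. By (7), Markov's inequality and (9), with probability at least $1-\delta/2$,

$$(P-P_N)X\le\frac{\theta R^4}2+\frac{\log(2/\delta)}{N\theta}\le\frac\varepsilon8+\frac\varepsilon2.$$

A union bound proves (6). Under (LN) and (KN), the remaining claims follow from $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\tau\le\kappa(H+1)\le4\kappa H^2$. ∎

## B Necessity of the Conventions

Take $\dot x=-x$ on $[0,2]^n$, with $H=1$ and $\Delta t=\log2$. Use $k(x,x')=\prod_l(1-|x_l-x_l'|)_+$. It has $\kappa=1$, and it is universal because its Fourier transform is positive almost everywhere. Let $b_1,\dots,b_n$ be the coordinate vectors.

**A diagonal family.** Draw initial conditions uniformly from $\{2b_1,\dots,2b_n\}$. The Gram matrix of $k$ on the $2n$ visited states is the identity. Use a single eigenvalue $\mu\in(0,1]$ with weight $c$, so that $c=D$ represents an unweighted sum of $D$ copies.

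Choose $q(x)$ proportional to $\|x\|_1^{\log_2(1/\mu)}$, scaled so that $\boldsymbol y\propto(1,\mu)$ has norm $R$. Then $K$ vanishes between distinct trajectories. On the diagonal it is $\tau$ times the projection onto $\boldsymbol y$, and

$$\tau=c(\mu+1/\mu)^2/4,\qquad B^2=nR^2/\tau.$$

A trajectory observed $m$ times has residual $\gamma\boldsymbol y/(\gamma+m\tau)$. As $\gamma\to0$, the gap tends to $R^2U$, where $U$ is the fraction of unseen trajectories. The first term of (1) is $4R^2\sqrt{n/(\tau N)}$.

- *(KN) cannot be dropped.* Take $n=2N$, $R=1$, $\delta=1/2$ and any fixed $\tau>128$, obtained from a large $D$ or a small $\mu$. Then $U\ge1/2$ always, while the right side of (1) is below $1/2$ for large $N$.
- *(LN) cannot be dropped.* Take $n=2$, $c=\mu=1$, $R=3$ and $\delta=2^{-N}$. With probability $2\delta$ the limiting gap is $9/2$. The right side of (1) tends to $\sqrt{8\log2}<3$.
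- *$R$ must bound the residual rather than its square.* Take $n=2N$, $c=\mu=1$, $\delta=1/2$ and $R=1/12$. Putting $R^2$ for $R$ in (1) would give $4\sqrt2R^3+o(1)<R^2/2$.

**Interpolation over initial conditions.** Now draw initial conditions uniformly from $\{b_1,\dots,b_n\}$, with $n=N^3$, $c=\mu=1$ and $q\equiv1/\sqrt2$. Then $M=\mathcal I_0\big(2\sqrt2\,k(\cdot,0)\big)$, so $B=2\sqrt2$ is admissible for every $n$. The sampled points are distinct with probability tending to one.

The $k$-interpolant of the fitted values vanishes at every unseen $b_i$, where its residual has norm $1$. Its training residuals vanish as $\gamma\to0$. Its gap therefore approaches $1$ as $N\to\infty$, while the right side of (1) tends to $0$ for fixed $\delta$.
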